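\documentclass[12pt, reqno]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\T}{\mathbb T^3}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\len}{len}

\title[An irrotational fast dynamo]
{An Irrotational Fast Dynamo and the Limits of the Link Between Mean Field Games and Navier-Stokes Type Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Luo and Song identified the solutions of a Navier-Stokes type system on $\T$ with the equilibria of a Mean Field Game, provided that the initial velocity is a gradient. We determine how far this proviso can be relaxed. If the costs and their spatial derivatives up to a fixed order are bounded by a large constant $\kappa$, and the horizon is $T\ge1$, then the size of the initial perturbation that the identification tolerates is, in the worst case, $\exp(-\Theta(\sqrt\kappa\,T))$. The example behind this result is a smooth, time-periodic, compressible, irrotational flow that is a fast dynamo, as is every smooth flow uniformly $C^1$-close to it.
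\end{abstract}

\maketitle

\section{Introduction}

Luo and Song \cite{LS} proposed a variant of the compressible Navier-Stokes equations in which the velocity is prescribed at the initial time and the density at the final time:
\begin{equation}\label{eq:nse}
\begin{array}{l}
\partial_t v+v\cdot\nabla v=-\nabla p[\rho]+\frac12\Delta v,\quad (t,x)\in[0,T]\times\T,\\[2pt]
\partial_t\rho+\nabla\cdot(\rho v)+\frac12\Delta\rho=0,\\[2pt]
v(0)=\nabla h[\rho]+w_0,\quad \rho(T)=\mu .
\end{array}
\end{equation}
In their work $w_0=0$. After a reversal of time, the solutions are then the equilibria of a Mean Field Game (MFG) in the sense of \cite{LL,HMC}, and this is how they prove solvability.

The optimal control of that game is a gradient, so the identification cannot be exact when $\curl w_0\neq0$. One may still hope that it holds approximately when $w_0$ is small. Indeed, the only force in \eqref{eq:nse} is conservative and creates no vorticity, and in two dimensions the $L^1$ norm of the vorticity never increases. In three dimensions the vorticity solves the induction equation
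\begin{equation}\label{eq:ind}
\partial_tB=\curl(b\times B)+\nu\Delta B,\qquad \nabla\cdot B=0,
\end{equation}
with $b=v$ and $\nu=1/2$, as in Batchelor's analogy \cite{Bat}. The question is therefore whether a nearly \emph{irrotational} flow can amplify solutions of \eqref{eq:ind}, and how fast.

A flow $b$ is a \emph{fast dynamo} if \eqref{eq:ind} has solutions that grow exponentially at a rate bounded away from zero as $\nu\to0$; see \cite{VZ,CG,AK}. Rigorous examples on $\T$ are recent. After a subsequential result of Rowan \cite{Row1}, Coti Zelati, Sorella and Villringer constructed Lipschitz \cite{CSV1} and then smooth \cite{CSV2} fast dynamos. See also Niebel \cite{Nie} and Rowan \cite{Row2}. All these flows are divergence free, and a divergence free gradient on $\T$ is zero. For irrotational flows, mean square growth has been found in random models that are white in time; see \cite{MMV} and its references. On the other hand, the simulations of potentially forced turbulence in \cite{MB} showed no dynamo. We know of no earlier proof that a deterministic irrotational flow can be a fast dynamo.

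This paper has two results.
\begin{itemize}
\item There is a smooth time-periodic gradient flow on $\T$ that is a fast dynamo. The growth holds in $L^1$, from one fixed seed, for all small $\nu$ and all smooth flows that stay $C^1$-close to it (Theorem \ref{t:dynamo}).
\item If $p$ and $h$ obey the bound of \cite{LS} with a large constant $\kappa$, and $T\geq1$, then the worst-case tolerance of the MFG description for $w_0$ lies between $e^{-3\sqrt\kappa T}$ and $e^{-c\sqrt\kappa T}$. Bounding any fixed number of further spatial derivatives changes only $c$ and how large $\kappa$ must be. For gradient perturbations the tolerance is bounded below independently of $T$ (Theorem \ref{t:main}).
\end{itemize}

The dynamo is a version of the stretch-twist-fold picture of Vainshtein and Zeldovich \cite{VZ}, in which a loop is wound twice around itself. The difficulty with that picture is that diffusion connects the loop to the rest of the fluid, where the field is not under control. We handle this by splitting $\T$ into neighborhoods of two interlaced grids. The backward flow contracts areas on the first, and the forward flow contracts areas on the second. This controls the field in $L^\infty$ on the first part and its vector potential in $L^1$ on the second. What remains is a finite family of circulations, which evolves by the action of the flow on homology.

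Several tools are borrowed. Diffeomorphisms that squeeze handlebodies onto their cores go back to Smale and to Shub and Sullivan \cite{SS}. We use a stochastic form of Kelvin's theorem, as in Constantin and Iyer \cite{CI}. The passage from general flows to gradient flows by Lie brackets follows the strategy of Beauchard and Pozzoli \cite{BP}.

\section{The main result}

We first fix the setting and state the sharp tolerance. We then describe the example that shows its sharpness.

\subsection{Notations}
Let $\T=\mathbb R^3/\mathbb Z^3$. For a function or vector field $f$ on $\T$, let $|f|_k$ be the sum of the supremum norms of its partial derivatives of order at most $k$. If $f$ also depends on time, put $|f|_{0,k}=\sup_t|f(t)|_k$.

Matrices carry the operator norm, and $(Db)_{ij}=\partial_jb_i$. We write $\cof A=(\det A)A^{-\top}$, so that $|\cof A|$ is the largest factor by which $A$ multiplies areas. Vector fields are identified with $1$-forms. The pullback by a diffeomorphism $Y$ is $Y^*\alpha=(DY)^\top\alpha\circ Y$. It maps gradients to gradients, and it satisfies $\oint_\ell Y^*\alpha=\oint_{Y\ell}\alpha$ for every loop $\ell$. The chain rule and a change of variables give
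\begin{equation}\label{eq:pull}
\curl(Y^*\alpha)=(\cof DY)^\top(\curl\alpha)\circ Y,\qquad
\|Y^*\alpha\|_{L^1}=\|(\cof D(Y^{-1}))\,\alpha\|_{L^1}.
\end{equation}
The letters $c,C$ denote positive constants that may change from line to line. They never depend on $\nu$, $\kappa$, $L$, $T$ or the solution under study.

\subsection{The problem setting and the main result}
Fix an integer $k\ge2$ and a number $\kappa\geq1$. The maps $p$ and $h$ are defined on flows $\rho$ of probability measures that are $1/2$-H\"older in time for the $1$-Wasserstein distance. We impose the following condition.
\begin{itemize}
\item[(A)] Each $p[\rho]$ belongs to the space $C^{1/2,2}$ of \cite{LS}. The map $\rho\mapsto(p[\rho],h[\rho])$ is uniformly continuous from the uniform Wasserstein distance to the norm $|p|_{0,1}+|h|_4$. For all $\rho$,
$$|p[\rho]|_{0,k}+|h[\rho]|_{k+2}\le\kappa .$$
\end{itemize}
For $k=2$ these are the hypotheses of \cite[Theorem 1]{LS}, up to an equivalent choice of norms.

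Given $\rho$, let $u^\rho$ solve the Hamilton-Jacobi-Bellman equation
\begin{equation}\label{eq:hjb}
\partial_tu+\tfrac12|\nabla u|^2+p[\rho]=\tfrac12\Delta u,\qquad u(0)=h[\rho].
\end{equation}
By \cite[Lemma 7]{LS}, the field $v^\rho=\nabla u^\rho$ is of class $C^{1,2}$. In reversed time it is the best response of a player to the population $\rho$. Thus a classical solution $(\rho,v)$ of \eqref{eq:nse} is an equilibrium exactly when $v=v^\rho$.

Define the \emph{tolerance} $\varepsilon_k(\kappa,T)$ as the supremum of the numbers $\varepsilon\ge0$ with the following property. For every $(p,h)$ satisfying (A), every smooth probability density $\mu$ and every smooth $w_0$ with $|w_0|_1\le\varepsilon$, each classical solution of \eqref{eq:nse} satisfies
$$|v-v^\rho|_{0,1}\le1 .$$
Define $\varepsilon_k^\nabla(\kappa,T)$ in the same way, with $w_0$ restricted to gradients.

\begin{theorem}\label{t:main}
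For each $k\ge2$ there are $c_k,\kappa_k>0$ such that, for all $\kappa\ge\kappa_k$ and $T\ge1$,
$$e^{-3\sqrt\kappa\,T}\le\varepsilon_k(\kappa,T)\le e^{-c_k\sqrt\kappa\,T},
\qquad\text{whereas}\qquad \varepsilon_k^\nabla(\kappa,T)\ge c_k\kappa^{-2}.$$
\end{theorem}

\subsubsection{Example}
The upper bound comes from the following flow.

\begin{theorem}[Irrotational fast dynamo]\label{t:dynamo}
There are a function $U\in C^\infty(\mathbb R\times\T)$, a smooth vector field $\beta$ on $\T$ and constants $\delta,\nu_0,c>0$ with the following properties. The function $U$ has period $1$ in $t$ and vanishes for $t$ near the integers. If $0<\nu\le\nu_0$ and $b$ is a smooth vector field on $[0,\infty)\times\T$ with $|b-\nabla U|_{0,1}\le\delta$, then the solution of \eqref{eq:ind} with $B(0)=\curl\beta$ satisfies
$$\|B(t)\|_{L^1}\ge c\,(3/2)^t\qquad\text{for all }t\ge0 .$$
\end{theorem}

For $L\ge1$ consider the data
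\begin{equation}\label{eq:pL}
p_L(t,x)=-L^2\Big(\partial_tU+\frac12|\nabla U|^2-\frac1{2L}\Delta U\Big)(Lt,x),\qquad h=0 .
\end{equation}
They are smooth and do not depend on $\rho$. The game therefore has exactly one equilibrium, and its velocity is $v^*(t,x)=L\nabla U(Lt,x)$. Since Theorem \ref{t:dynamo} allows perturbations of the flow, we can apply it to the nonlinear equation.

\begin{corollary}\label{c:ex}
There are $L_0,C_1,c>0$ such that the following holds for $L\ge L_0$ and $0<\epsilon\le1$. Let $v$ be the global smooth solution of the momentum equation in \eqref{eq:nse} with the data \eqref{eq:pL} and $w_0=\epsilon\beta$. Then there are times $0\le t_1\le t_2\le C_1L^{-1}\log(L/\epsilon)$ with
$$\|\curl v(t_1)\|_{L^1}\ge cL^{-7},\qquad |v(t_2)-v^*(t_2)|_1=\delta L .$$
\end{corollary}

Neither right-hand side depends on $\epsilon$. An arbitrarily small initial vorticity thus moves the solution away from the equilibrium by a fixed fraction of its size, and also a definite distance away from every gradient field.

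\section{Analysis}

We study \eqref{eq:ind} through a vector potential. Since
$b\cdot\nabla\alpha+(Db)^\top\alpha=\nabla(b\cdot\alpha)-b\times\curl\alpha$, the field $B=\curl\alpha$ solves \eqref{eq:ind} whenever
\begin{equation}\label{eq:alpha}
\partial_t\alpha+b\cdot\nabla\alpha+(Db)^\top\alpha=\nu\Delta\alpha .
\end{equation}
After two preliminary subsections we construct $U$. We then prove Theorem \ref{t:dynamo}, Corollary \ref{c:ex} and Theorem \ref{t:main}, in that order.

\subsection{Probabilistic representation and a parabolic estimate}
Let $W$ be a Brownian motion in $\mathbb R^3$, and let $b$ be smooth on $[n,n+1]\times\T$. Consider
\begin{equation}\label{eq:X}
X_s(x)=x-\int_0^sb(n+1-r,X_r(x))\,dr+\sqrt{2\nu}\,W_s,\qquad 0\le s\le1 .
\end{equation}
For $\nu=1/2$ this is the motion of a player in \cite{LS}. The noise is additive, so $Y=X_1$ is a smooth diffeomorphism for every path of $W$, and its derivatives have deterministic bounds. In particular $|DY|$ and $|D(Y^{-1})|$ are at most $\exp(\sup|Db|)$.

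\begin{lemma}\label{l:kelvin}
Every smooth solution of \eqref{eq:alpha} satisfies $\alpha(n+1)=\mathbb E[Y^*\alpha(n)]$.
\end{lemma}
\begin{proof}
We have $\partial_sDX_s=-Db\,DX_s$. By It\^o's formula and \eqref{eq:alpha}, the process $\alpha(n+1-s,X_s)$ has drift $(Db)^\top\alpha$. Hence $(DX_s)^\top\alpha(n+1-s,X_s)$ is a bounded martingale. Compare its expectations at $s=0$ and $s=1$.
\end{proof}

We will also use two elementary bounds. If $|b|_{0,1}\le C$, then on a time interval of length at most one, the $L^1$ and $L^\infty$ norms of a solution of \eqref{eq:ind} or \eqref{eq:alpha} grow by at most a constant factor, uniformly in $\nu$. This follows from Kato's inequality and the maximum principle.

\begin{lemma}\label{l:par}
Let $\Lambda\ge1$ and $g\ge0$ be constants, and put $t_0=1/(\nu\Lambda^2)$. Suppose that a $C^{1,2}$ vector field $z$ satisfies
$$|\partial_tz-\nu\Delta z|\le\nu\big(\Lambda|Dz|+\Lambda^2|z|+\Lambda^2g\big).$$
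\begin{enumerate}
\item[(a)] We have $|z(t)|_1\le C|z(0)|_1+C\Lambda\big(g+\sup_{s\le t}|z(s)|_0\big)$.
\item[(b)] If $g=0$, then $|z(t)|_1\le C\Lambda|z(0)|_1$ for $t\le t_0$, and $|z(t)|_1\le C\Lambda^4\|z(t-t_0)\|_{L^1}$ for $t\ge t_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the variables $s=t/t_0$ and $y=\Lambda x$, we have $|\partial_sz-\Delta z|\le|Dz|+|z|+g$ on a torus of side $\Lambda\geq1$. For $s\le1$ and $r\le r'$, the heat semigroup there maps $L^r$ to $W^{1,r'}$ with norm at most $Cs^{-\frac12-\frac32(\frac1r-\frac1{r'})}$. Duhamel's formula and the singular Gronwall inequality give, for $0<s\le1$,
$$\|z(s)\|_{W^{1,\infty}}\le Cg+C\min\big\{\|z(0)\|_{W^{1,\infty}},\ s^{-1/2}\|z(0)\|_{L^\infty}\big\}.$$
Any time can serve as the initial time. Scaling back, we obtain (a) and the first part of (b).

If $g=0$, the same argument gives $\|z(s)\|_{W^{1,r}}\le Cs^{-1/2}\|z(0)\|_{L^r}$. Inserting this in Duhamel's formula yields $\|z(1/4)\|_{W^{1,r'}}\le C\|z(0)\|_{L^r}$ when $1/r-1/r'=1/4$. Four such steps lead from $L^1$ to $W^{1,\infty}$. Scaling back produces the factor $\Lambda^4$.
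\end{proof}

\subsection{Circulations on a grid}
Let $d(s)=4\operatorname{dist}(s,\frac12\mathbb Z)\in[0,1]$, and let $m(x)$ be the median of $d(x_1),d(x_2),d(x_3)$. Set
$$G=\{m=0\},\quad G'=\{m=1\},\quad G_r=\{m<r\},\quad R=G_{1/2},\quad K=\{m\le\tfrac13\}.$$
The set $G$ consists of the points with at least two coordinates in $\frac12\mathbb Z$. It is a connected finite graph, the cubic grid of mesh $1/2$. The translation $\sigma$ by $(\frac14,\frac14,\frac14)$ satisfies $m\circ\sigma=1-m$ and carries $G$ to the dual grid $G'$.

For $0<r<1$, let $f_r$ be the odd continuous function with $f_r(s+\frac12)=f_r(s)+\frac12$ that vanishes on $[0,r/4]$ and is affine on $[r/4,1/4]$. The Lipschitz homotopy
\begin{equation}\label{eq:pi}
\pi_\theta(x)=\big((1-\theta)x_i+\theta f_r(x_i)\big)_{i=1,2,3},\qquad0\le\theta\le1,
\end{equation}
increases no $d(x_i)$. So it preserves $G_r$ and $G$, and $\pi_1(G_r)\subset G$. The inclusion $G\subset G_r$ therefore induces an isomorphism in homology. By exhaustion the same is true for $G_1=\T\setminus G'$.

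Put $\mathcal H=H_1(G;\mathbb R)$, and fix a norm on the dual space $\mathcal H^*$. Every loop $\ell$ in $G_1$ has a class $[\ell]\in\mathcal H$. The class of a loop in $G$ records the net number of times it runs through each edge. Hence a smooth vector field $\alpha$ defines an element $\Gamma(\alpha)\in\mathcal H^*$ by
$$\langle\Gamma(\alpha),[\ell]\rangle=\oint_\ell\alpha\qquad\text{for Lipschitz loops $\ell$ in $G$}.$$
We also need three seminorms, in which $\phi$ ranges over $C^\infty(\T)$:
$$V(\alpha)=\sup_R|\curl\alpha|,\qquad N_0(\alpha)=\inf_\phi\|\alpha-\nabla\phi\|_{L^1},\qquad N_1(\alpha)=\inf_\phi|\alpha-\nabla\phi|_1 .$$
None of these four quantities changes when a gradient is added to $\alpha$. Moreover $|\Gamma(\alpha)|+|\curl\alpha|_0\le CN_1(\alpha)$.

\begin{lemma}\label{l:gauge}
There is an absolute constant $C_0\ge1$ such that the following holds for every smooth $\alpha$, with $E=|\Gamma(\alpha)|+V(\alpha)$.
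\begin{enumerate}
\item[(a)] Every Lipschitz loop $\ell$ in $R$ satisfies
$$\Big|\oint_\ell\alpha-\langle\Gamma(\alpha),[\ell]\rangle\Big|\le C_0\len(\ell)V(\alpha),\qquad\Big|\oint_\ell\alpha\Big|\le C_0\len(\ell)E .$$
\item[(b)] There is $\tilde\alpha=\alpha-\nabla\phi$, with $\phi\in C^\infty(\T)$, such that
$$\sup_K|\tilde\alpha|\le C_0E,\qquad\|\tilde\alpha\|_{L^1}\le C_0(\|\alpha\|_{L^1}+E).$$
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take $r=1/2$ in \eqref{eq:pi}. The loops $\pi_\theta\ell$ sweep out a Lipschitz cylinder in $R$ of area at most $C\len(\ell)$. Stokes' theorem gives the first bound. The loop $\pi_1\ell$ lies in $G$ and has length at most $C\len(\ell)$. So $|\langle\Gamma(\alpha),[\ell]\rangle|\le C\len(\ell)|\Gamma(\alpha)|$, which gives the second.

(b) Cover $\{m\le2/5\}$ by finitely many open balls $O_i\subset R$ with centers $y_i$. Join a base point to each $y_i$ by a fixed path in $R$. For $x\in O_i$, let $\phi_i(x)$ be the integral of $\alpha$ along that path followed by the segment $[y_i,x]$. On $O_i$,
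$$(\alpha-\nabla\phi_i)(x)=\int_0^1s\,(\curl\alpha)\big(y_i+s(x-y_i)\big)\times(x-y_i)\,ds,$$
so $|\alpha-\nabla\phi_i|\le CE$. On $O_i\cap O_j$, the difference $\phi_i-\phi_j$ is the circulation along a loop in $R$ of bounded length. So $|\phi_i-\phi_j|\le CE$ by (a).

Fix $\chi_i\in C_c^\infty(O_i)$ with $\sum\chi_i=1$ on $G_{2/5}$, and put $\psi=\sum\chi_i\phi_i$. On $O_j\cap G_{2/5}$,
$$\alpha-\nabla\psi=\sum_i\chi_i(\alpha-\nabla\phi_i)-\sum_i(\phi_i-\phi_j)\nabla\chi_i .$$
Hence $|\alpha-\nabla\psi|\le CE$ on $G_{2/5}$. This set is connected and is a finite union of open boxes, so the $L^1$ Poincar\'e inequality holds on it. After subtracting a constant from $\psi$, we get $\|\psi\|_{W^{1,1}(G_{2/5})}\le C(\|\alpha\|_{L^1}+E)$. Take $\phi=\chi\psi$, where $\chi\in C_c^\infty(G_{2/5})$ is a fixed cutoff equal to $1$ near $K$.
\end{proof}

\subsection{Construction of the flow}
Let $\gamma\subset G$ be the counterclockwise boundary of the square $[0,\frac12]^2\times\{0\}$. It is a simple cycle of the graph $G$, so $[\gamma]\ne0$.

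\begin{lemma}\label{l:map}
For every $\eta>0$ there is a smooth diffeomorphism $F$ of $\T$, isotopic to the identity, such that
\begin{enumerate}
\item[(F1)] $F(\overline R)\subset R$, and $|\cof DF|<\eta$ on $\overline R$;
\item[(F2)] $|\cof D(F^{-1})|<\eta$ on $\{m\ge1/3\}$;
\item[(F3)] $[F\gamma]=2[\gamma]$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: doubling the loop.} The box $Q=(-\frac18,\frac58)^2\times(-\frac18,\frac18)$ contains $\gamma$. It meets $G'$ only in the vertical axis through $x_*=(\frac14,\frac14,0)$. So a loop in $Q\setminus G'$ that winds twice around this axis has class $2[\gamma]$. Consider the diffeomorphism of $\mathbb R^3$
$$\Theta(y)=\big(y_2-2+8y_1^2,\ \ y_3+y_1-4y_1^3,\ \ y_1\big),\qquad\det D\Theta=1 .$$
On the square $[-1,1]^2\times\{0\}$, the map $(\Theta_1,\Theta_2)$ vanishes only at $(\pm\frac12,0,0)$. Its Jacobian in $(y_1,y_2)$ equals $2$ at both points. Its winding number along the boundary of the square is therefore $2$.

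The closed ball $\mathcal B$ with center $x_*$ and radius $2/5$ contains $\gamma$. For small $\lambda>0$, the map $\iota(x)=x_*+\lambda\Theta(4(x-x_*))$ embeds $\mathcal B$ in $Q$, and $[\iota\gamma]=2[\gamma]$. By the disc theorem \cite[Chapter 8, Theorem 3.1]{Hir}, two orientation preserving embeddings of a closed $3$-ball in a closed connected oriented $3$-manifold differ by an ambient isotopy. So $\iota$ extends to a diffeomorphism $\Psi$ of $\T$ that is isotopic to the identity.

The set $G'-\Psi(G)$ is a finite union of smooth images of $2$-tori and has measure zero. After composing $\Psi$ with a small translation, we may therefore assume
$$\Psi(G)\cap G'=\emptyset,\qquad[\Psi\gamma]=2[\gamma].$$

\emph{Step 2: trapping.} Choose a smooth odd function $\zeta$ of period $1/2$ with
$$\zeta(s)=-2s\ \text{ for }|s|\le\tfrac1{16},\qquad\zeta<0\ \text{ on }(0,\tfrac14),\qquad\zeta'\le1 .$$
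This is possible because $\zeta$ has to rise by only $1/8$ on an interval of length $3/16$. Let $Z_t$ be the flow of $Z(x)=(\zeta(x_1),\zeta(x_2),\zeta(x_3))$. For $t\geq0$ it increases no $d(x_i)$, and it maps $\gamma$ onto itself. Also $m\circ Z_t\to0$ as $t\to\infty$, uniformly on compact subsets of $G_1$. At a point of $\{m\le1/4\}$, the matrix $DZ_t$ is diagonal, with two entries equal to $e^{-2t}$ and the third in $(0,e^t]$. Thus
\begin{equation}\label{eq:area}
|\cof DZ_t|\le e^{-t}\qquad\text{on }\{m\le\tfrac14\}.
\end{equation}
By Step 1, $\Psi$ maps a compact neighborhood of $G$ into $G_1$. We can therefore fix $t$ so large that $\Psi_0=Z_t\circ\Psi\circ Z_t$ maps $\{m\le3/4\}$ into $\{m<1/4\}$. Equivalently, $\Psi_0^{-1}$ maps $\{m\ge1/4\}$ into $\{m>3/4\}$.

\emph{Step 3: contracting areas.} Let $\chi\in C_c^\infty(G_{1/3})$ equal $1$ on $G_{3/10}$, and let $S$ be the time-$\tau$ map of $\chi Z$, where $\tau>0$. Then $S=Z_\tau$ on $G_{3/10}$, and $S$ is the identity near $\{m\ge1/3\}$. Its conjugate $S'=\sigma\circ S\circ\sigma^{-1}$ is the identity near $\{m\le2/3\}$. By \eqref{eq:area}, it satisfies $|\cof DS'|\le e^{-\tau}$ on $\{m\ge3/4\}$. Define
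$$F=S\circ\Psi_0\circ(S')^{-1}.$$
Near $\overline R$ we have $F=Z_\tau\circ\Psi_0$. Near $\{m\ge1/3\}$ we have $F^{-1}=S'\circ\Psi_0^{-1}$. The cofactor matrix is multiplicative and $\Psi_0$ does not depend on $\tau$, so (F1) and (F2) hold for large $\tau$. Finally, the flow of $Z$ preserves $G_1$ and $\gamma$, so $[F\gamma]=[\Psi\gamma]=2[\gamma]$.
\end{proof}

\begin{lemma}\label{l:grad}
Every smooth diffeomorphism of $\T$ that is isotopic to the identity is a $C^1$ limit of time-one maps of equations $\dot X_s=-\nabla U(1-s,X_s)$ with $U\in C_c^\infty((0,1)\times\T)$.
\end{lemma}
\begin{proof}
Any finite composition of flows of smooth autonomous gradient fields is such a time-one map: run the fields one after another, each multiplied by a bump function of time. These compositions form a group. Let $\mathcal G$ be its closure in the group of $C^1$ diffeomorphisms, and let $\mathfrak g$ be the set of smooth vector fields whose flows lie in $\mathcal G$.

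The product and commutator formulas for flows converge in $C^1$, as one sees by applying them to the lifted fields on the tangent bundle. Hence $\mathfrak g$ is a Lie algebra. For all smooth $f$ and $g$, it contains
$$[\nabla f,\nabla g]+\nabla(\nabla f\cdot\nabla g)=2\,D^2g\,\nabla f .$$
Taking $g$ to depend only on $x_j$, we see that it contains $\cos(2\pi x_j)\,\partial_jf\,e_j$ and $\sin(2\pi x_j)\,\partial_jf\,e_j$. Every smooth function $a$ satisfies
$$2\pi a=\cos(2\pi x_j)\,\partial_j\big(a\sin(2\pi x_j)\big)-\sin(2\pi x_j)\,\partial_j\big(a\cos(2\pi x_j)\big).$$
So $\mathfrak g$ contains all smooth vector fields. A diffeomorphism isotopic to the identity is the time-one map of a smooth time-dependent field. Freezing that field on short time intervals shows that the diffeomorphism lies in $\mathcal G$.
\end{proof}

We now fix the objects used in the rest of the paper.
\begin{itemize}
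\item Let $\eta=1/(4C_0)$. Conditions (F1)--(F3) are open in the $C^1$ topology. By Lemmas \ref{l:map} and \ref{l:grad}, we can fix $U\in C_c^\infty((0,1)\times\T)$ such that the time-one map $F$ of $\dot X_s=-\nabla U(1-s,X_s)$ satisfies them. Extend $U$ periodically in time.
\item Define the linear map $M$ on $\mathcal H^*$ by $\langle M\xi,[\ell]\rangle=\langle\xi,[F\ell]\rangle$ for loops $\ell$ in $R$. By (F3), the number $2$ is an eigenvalue of $M$.
\item Let $\mathcal U$ be a $C^1$ neighborhood of $F$ whose elements satisfy (F1) and (F2) and are homotopic to $F$ as maps from $R$ to $R$.
\item Apply Gronwall's inequality to \eqref{eq:X} and to the equation for $DX_s$. It gives $\delta\in(0,1]$ such that $Y\in\mathcal U$ whenever $|b-\nabla U|_{0,1}\le\delta$ on $[n,n+1]$, with $n$ an integer, and the event
$$\Omega_\nu=\Big\{\sqrt{2\nu}\,\sup_{s\le1}|W_s|\le\delta\Big\}$$
occurs. The complement of $\Omega_\nu$ has probability at most $Ce^{-c/\nu}$.
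\end{itemize}

\subsection{Estimates over one period}

\begin{lemma}\label{l:step}
Let $\nu$ be small, let $n$ be an integer, and let $b$ be smooth with $|b-\nabla U|_{0,1}\le\delta$ on $[n,n+1]$. Write $\alpha$ and $\alpha'$ for the values of a smooth solution of \eqref{eq:alpha} at times $n$ and $n+1$. Then
\begin{align}
|\Gamma(\alpha')-M\Gamma(\alpha)|&\le CV(\alpha)+Ce^{-c/\nu}N_1(\alpha),\label{eq:s1}\\
V(\alpha')&\le\tfrac14V(\alpha)+Ce^{-c/\nu}N_1(\alpha),\label{eq:s2}\\
N_0(\alpha')&\le\tfrac12N_0(\alpha)+C\big(|\Gamma(\alpha)|+V(\alpha)\big),\label{eq:s3}\\
N_1(\alpha')&\le C\nu^{-4}N_0(\alpha).\label{eq:s4}
\end{align}
\end{lemma}
\begin{proof}
By Lemma \ref{l:kelvin}, $\alpha'=\mathbb E[Y^*\alpha]$. In particular, adding a gradient to $\alpha$ adds a gradient to $\alpha'$. Recall that $|DY|+|D(Y^{-1})|\le C$ for every path of $W$.

Let $\ell$ run through a fixed finite family of loops in $G$ whose classes span $\mathcal H$. The loops $Y\ell$ have bounded length. On $\Omega_\nu$ they lie in $R$, and $[Y\ell]=[F\ell]$. So Lemma \ref{l:gauge}(a) gives
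$$\Big|\oint_{Y\ell}\alpha-\langle M\Gamma(\alpha),[\ell]\rangle\Big|\le CV(\alpha).$$
Off $\Omega_\nu$ the left side is at most $CN_1(\alpha)$. Taking expectations proves \eqref{eq:s1}.

By \eqref{eq:pull} and (F1), we have $V(Y^*\alpha)\le\eta V(\alpha)$ on $\Omega_\nu$. Off $\Omega_\nu$ we have $V(Y^*\alpha)\le CN_1(\alpha)$. This proves \eqref{eq:s2}.

Let $\tilde\alpha$ be given by Lemma \ref{l:gauge}(b). By \eqref{eq:pull} and (F2), on $\Omega_\nu$,
$$\|Y^*\tilde\alpha\|_{L^1}\le\eta\|\tilde\alpha\|_{L^1}+C\sup_K|\tilde\alpha| .$$
Off $\Omega_\nu$ the left side is at most $C\|\tilde\alpha\|_{L^1}$. Therefore
$$N_0(\alpha')\le\mathbb E\|Y^*\tilde\alpha\|_{L^1}\le(\eta+Ce^{-c/\nu})\,C_0\|\alpha\|_{L^1}+C\big(|\Gamma(\alpha)|+V(\alpha)\big).$$
Since $\eta C_0=1/4$, we obtain \eqref{eq:s3} by replacing $\alpha$ with $\alpha-\nabla\phi$ and taking the infimum over $\phi$.

Finally, Lemma \ref{l:par}(b) applies to \eqref{eq:alpha} with $\Lambda=C/\nu$, and then $t_0\le1$. Together with the elementary $L^1$ bound, it gives $|\alpha'|_1\le C\nu^{-4}\|\alpha\|_{L^1}$. The same infimum yields \eqref{eq:s4}.
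\end{proof}

The loss in \eqref{eq:s4} is polynomial in $\nu$, while $N_1$ enters the other estimates only with an exponentially small factor. This allows us to close the iteration.

Choose $3/2<\theta_-<\theta_+<2$ such that no eigenvalue of $M$ has modulus in $[\theta_-,\theta_+]$. There are an $M$-invariant splitting $\mathcal H^*=E_+\oplus E_-$, with $E_+\neq\{0\}$, and norms on $E_\pm$ such that
$$\|M\xi\|\ge\theta_+\|\xi\|\ \text{ on }E_+,\qquad\|M\xi\|\le\theta_-\|\xi\|\ \text{ on }E_- .$$
Write $\Gamma=\Gamma_++\Gamma_-$ accordingly. By de Rham's theorem, there is a closed $1$-form on $G_1$ whose periods form a unit vector of $E_+$. We define the seed $\beta$ as the product of this form with a cutoff in $C_c^\infty(G_1)$ that equals $1$ on $R$. Thus
$$\|\Gamma_+(\beta)\|=1,\qquad\Gamma_-(\beta)=0,\qquad V(\beta)=0 .$$

\begin{proposition}\label{p:cone}
There is $\nu_0>0$ such that the following holds for $0<\nu\le\nu_0$. Let $b$ be smooth with $|b-\nabla U|_{0,1}\le\delta$ on $[0,N]$, where $N\geq0$ is an integer. Let $\alpha$ solve \eqref{eq:alpha} with $\alpha(0)=\beta$. Put $B=\curl\alpha$ and $a_n=\|\Gamma_+(\alpha(n))\|$. Then $a_0=1$, we have $a_{n+1}\ge\frac32a_n$ for $n<N$, and
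\begin{equation}\label{eq:comp}
c\,a_n\le\|B(n)\|_{L^1}\le|B(n)|_0\le C\nu^{-6}a_n\qquad\text{for }n\le N,
\end{equation}
with constants independent of $b$ and $N$.
\end{proposition}
\begin{proof}
Put $q=\nu^{-1}V+\nu N_0+\nu^6N_1$. In the notation of Lemma \ref{l:step}, the estimates \eqref{eq:s2}--\eqref{eq:s4} give
$$q(\alpha')\le\Big(\frac1{4\nu}+C\nu\Big)V(\alpha)+\Big(\frac\nu2+C\nu^2\Big)N_0(\alpha)+\frac C\nu e^{-c/\nu}N_1(\alpha)+C\nu|\Gamma(\alpha)| .$$
For small $\nu$, this and \eqref{eq:s1} imply
$$q(\alpha')\le q(\alpha)+C\nu|\Gamma(\alpha)|,\qquad|\Gamma(\alpha')-M\Gamma(\alpha)|\le C\nu\,q(\alpha).$$
Let $r_n=\|\Gamma_-(\alpha(n))\|+q(\alpha(n))$. Then $r_0\le C\nu\le a_0$. If $r_n\le a_n$ and $n<N$, the last display gives
$$a_{n+1}\ge(\theta_+-C\nu)a_n,\qquad r_{n+1}\le(\theta_-+C\nu)a_n .$$
For small $\nu$ it follows that $a_{n+1}\ge\frac32a_n$ and $r_{n+1}\le a_{n+1}$. By induction, $q(\alpha(n))\le a_n$ for all $n\le N$. This gives the upper bound in \eqref{eq:comp}, and also $V(\alpha(n))\le\nu a_n$.

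For the lower bound, first let $e$ be a constant vector field. Since $F$ is isotopic to the identity, $\oint_{F\ell}e=\oint_\ell e$ for every loop $\ell$. By Lemma \ref{l:gauge}(a), $M\Gamma(e)=\Gamma(e)$, so $\Gamma_+(e)=0$.

Next fix a mollifier $\varphi$ supported in $\{|y|<1/8\}$. For such $y$ and a loop $\ell$ in $G$, the loop $\ell-y$ is homotopic to $\ell$ in $R$. So Lemma \ref{l:gauge}(a) gives
$$|\Gamma(\varphi*\alpha(n))-\Gamma(\alpha(n))|\le CV(\alpha(n))\le C\nu a_n .$$
By the Helmholtz decomposition, $\varphi*\alpha(n)$ is the sum of a constant, a gradient and $\curl(-\Delta)^{-1}(\varphi*B(n))$. The last field is bounded pointwise by $C\|B(n)\|_{L^1}$. Hence $a_n\le C\|B(n)\|_{L^1}+C\nu a_n$, and the last term can be absorbed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:dynamo}]
For $t\in[n-1,n]$, Proposition \ref{p:cone} and the elementary $L^1$ bound give
$(3/2)^t\le a_n\le C\|B(n)\|_{L^1}\le C\|B(t)\|_{L^1}$.
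\end{proof}

\subsection{Estimates on the nonlinear equation}

\begin{proof}[Proof of Corollary \ref{c:ex}]
Put $\nu=1/(2L)$ and $\epsilon'=\epsilon/L$, and write $v(t,x)=L\,b(Lt,x)$. The momentum equation becomes
\begin{equation}\label{eq:b}
\partial_tb+b\cdot\nabla b=\nabla\big(\partial_tU+\tfrac12|\nabla U|^2-\nu\Delta U\big)+\nu\Delta b,\qquad b(0)=\epsilon'\beta .
\end{equation}
The maximum principle bounds $b$ on finite time intervals, so this semilinear parabolic system has a unique global smooth solution. The field $\nabla U$ solves the same equation with zero initial value.

Put $w=b-\nabla U$ and $\omega=\curl b=\curl w$. Taking the curl of \eqref{eq:b} shows that $\omega=\epsilon'B$, where $B$ solves \eqref{eq:ind} with velocity $b$ and $B(0)=\curl\beta$. Choose $L_0\ge2$ so large that $\nu\le\nu_0$ and $|w(0)|_1<\delta$.

\emph{The exit time.} Let $\tau\in(0,\infty]$ be the first time at which $|w|_1=\delta$. For integers $n\le\tau$, Proposition \ref{p:cone} gives
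$$\epsilon'(3/2)^n\le\epsilon'a_n\le C\|\omega(n)\|_{L^1}\le C .$$
Hence $\tau\le C_1\log(L/\epsilon)$. We take $t_2=\tau/L$.

\emph{The size of the vorticity.} Let $n=\lfloor\tau\rfloor$ and $\Sigma=\nu^{-6}\epsilon'a_n$. We claim that $\Sigma\ge c\nu^2$, and we may assume $\Sigma\le1$. Proposition \ref{p:cone} and the elementary $L^\infty$ bound give
$$\epsilon'\le C\Sigma(2/3)^\tau,\qquad|\omega(t)|_0\le C\Sigma(2/3)^{\tau-t}\quad\text{for }0\le t\le\tau .$$
The equation for $w$ can be written in two ways:
\begin{equation}\label{eq:w}
\partial_tw-\nu\Delta w=-b\cdot\nabla w-D^2U\,w=b\times\omega-\nabla(\bar b\cdot w),\qquad\bar b=\tfrac12(b+\nabla U).
\end{equation}
By the second form, $w=z+\nabla\phi$, where
$$\partial_tz-\nu\Delta z=b\times\omega,\quad z(0)=w(0),\qquad\partial_t\phi-\nu\Delta\phi=-\bar b\cdot w,\quad\phi(0)=0 .$$
The maximum principle gives $|z(t)|_0\le C\Sigma(2/3)^{\tau-t}$ for $t\le\tau$. Since $\partial_t\phi+\bar b\cdot\nabla\phi-\nu\Delta\phi=-\bar b\cdot z$, it also gives $|\phi(t)|_0\le C\Sigma$.

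Average $w_i=z_i+\partial_i\phi$ over a segment of length $\sqrt\Sigma$ in the direction $e_i$, and use $|w|_1\le1$. This shows that $|w(t)|_0\le C\sqrt\Sigma$ for $t\le\tau$. Now apply Lemma \ref{l:par}(a) to the first form of \eqref{eq:w}, with $\Lambda=C/\nu$ and $g=0$:
$$\delta=|w(\tau)|_1\le C\epsilon'+C\nu^{-1}\sqrt\Sigma\le C\nu^{-1}\sqrt\Sigma .$$
This proves the claim. By \eqref{eq:comp}, $\|\omega(n)\|_{L^1}\ge c\epsilon'a_n\ge c\nu^8$. Since $\curl v(t)=L\,\omega(Lt)$, we can take $t_1=n/L$.
\end{proof}

\subsection{The proof of the main result}
We prove the three bounds of Theorem \ref{t:main} in turn.

\subsubsection{The upper bound}
There is a constant $A_k$ such that $|p_L|_{0,k}\le A_kL^2$ for all $L\ge1$. So the data \eqref{eq:pL} with $L=\sqrt{\kappa/A_k}$ satisfy (A) when $\kappa\ge A_k$. Take $\epsilon=Le^{-LT/C_1}$. If $\kappa$ is large, then for all $T\ge1$,
$$L\ge L_0,\qquad\delta L>1,\qquad\epsilon\le1,\qquad|\epsilon\beta|_1\le e^{-LT/(2C_1)} .$$
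Let $v$ be as in Corollary \ref{c:ex}, so that $t_2\le T$. Given $v$, the equation for $\rho$ is linear and parabolic in reversed time. It therefore has a smooth solution, which is a flow of probability densities. The pair $(\rho,v)$ solves \eqref{eq:nse} with $w_0=\epsilon\beta$. Since $v^\rho=v^*$, we have $|v-v^\rho|_{0,1}\ge\delta L>1$. Hence $\varepsilon_k(\kappa,T)\le e^{-LT/(2C_1)}$.

\subsubsection{The lower bound}
Let $(p,h)$ satisfy (A), let $(\rho,v)$ be a classical solution of \eqref{eq:nse}, and put $u=u^\rho$. We begin with the classical semiconcavity estimate
\begin{equation}\label{eq:semi}
D^2u(t)\le y(t)I,\qquad y(t)=\sqrt\kappa+\frac\kappa{1+\kappa t}\le2\kappa .
\end{equation}
For smooth data and a unit vector $e$, the function $f=\partial_e^2u$ satisfies
$$\partial_tf+\nabla u\cdot\nabla f-\tfrac12\Delta f=-|\nabla\partial_eu|^2-\partial_e^2p[\rho]\le\kappa-f^2,\qquad f(0)\le\kappa .$$
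Since $y'\ge\kappa-y^2$ and $y(0)\ge\kappa$, comparison gives \eqref{eq:semi}. In general we mollify $p[\rho]$ and $h[\rho]$. The corresponding solutions of \eqref{eq:hjb} converge uniformly, which preserves \eqref{eq:semi}.

By periodicity, \eqref{eq:semi} implies $|v^\rho|\le C\kappa$. Lemma \ref{l:par}(a), applied to $v^\rho$ with $\nu=1/2$, $\Lambda=C\kappa$ and $g=1$, then gives $|D^2u|\le C\kappa^2$. The difference $w=v-v^\rho$ solves
$$\partial_tw+v\cdot\nabla w+D^2u\,w=\tfrac12\Delta w,\qquad w(0)=w_0 .$$
Suppose $|w_0|_1<1$, and let $[0,T']\subset[0,T]$ be the maximal interval on which $|w|_1\le1$. On this interval Lemma \ref{l:par} applies to $w$, with $\Lambda=C\kappa$ and $g=0$. Write $\hat w=w/|w|$ where $w\neq0$. Kato's inequality gives
$$\frac d{dt}\int|w|\le\int\big(\nabla\cdot w+\Delta u-\hat w\cdot D^2u\,\hat w\big)|w|\le\big(1+2y(t)\big)\int|w| .$$
Here we used that $\Delta u-\hat w\cdot D^2u\,\hat w$ is the trace of $D^2u$ on the plane orthogonal to $\hat w$. Integrating and applying Lemma \ref{l:par}(b), we find for $t\le T'$ that
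$$|w(t)|_1\le C\kappa^4(1+\kappa T)^2e^{(2\sqrt\kappa+1)T}|w_0|_1\le\tfrac12e^{3\sqrt\kappa\,T}|w_0|_1 .$$
The last inequality holds for all $T\ge1$ once $\kappa$ is large. If $|w_0|_1\le e^{-3\sqrt\kappa T}$, continuity forces $T'=T$. This proves the lower bound on $\varepsilon_k(\kappa,T)$.

\subsubsection{Gradient perturbations}
Keep the same notation, and let $w_0=\nabla\phi_0$ with $\phi_0(0)=0$. By uniqueness for the momentum equation, $v=\nabla(u+\phi)$, where $u+\phi$ solves \eqref{eq:hjb} with initial value $h[\rho]+\phi_0$. By comparison, $|\phi(t)|_0\le|\phi_0|_0\le|w_0|_1$ for all $t$. On $[0,T']$, the inequality $|\nabla\phi|_0^2\le C|\phi|_0|D^2\phi|_0$ gives $|w|_0\le C|w_0|_1^{1/2}$. Lemma \ref{l:par}(a) then gives $|w|_1\le C\kappa|w_0|_1^{1/2}$. If $|w_0|_1\le c\kappa^{-2}$ with $c$ small, this is at most $1/2$, and again $T'=T$. The proof of Theorem \ref{t:main} is complete. \qed

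\section{Further remarks}

\subsection{Dimension and time dependence}
Both features of Theorem \ref{t:dynamo} are needed, for classical reasons. On $\mathbb T^2$ the vorticity solves $\partial_t\omega+\nabla\cdot(\omega b)=\nu\Delta\omega$, so its $L^1$ norm does not increase. On $\T$, if $b=\nabla U$ with $U$ independent of time, then \eqref{eq:ind} gives
$$\frac d{dt}\int e^{-U/\nu}|B|^2=-2\nu\int e^{U/\nu}\big|\curl(e^{-U/\nu}B)\big|^2\le0 .$$

\subsection{Large vorticity when $k=2$}
Under the original hypotheses of \cite{LS}, the vorticity itself can be made large. Take $L=L_0$ in Corollary \ref{c:ex}. For an integer $j\ge1$, replace $v$ and $p_L$ by $j\,v(j^2t,jx)$ and $j^2p_L(j^2t,jx)$. This preserves the momentum equation. It multiplies $\|\curl v\|_{L^1}$ by $j^2$, and $|p|_{0,2}$ by at most $j^4$. For large $\kappa$ we can thus take $j$ of order $\kappa^{1/4}$. An initial perturbation of $C^1$ size at most $C\epsilon\sqrt\kappa$ then produces $\|\curl v\|_{L^1}\ge c\sqrt\kappa$ within time $C\kappa^{-1/2}\log(L_0/\epsilon)$.

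For $k>2$ this rescaling gives only the rate $\kappa^{2/(k+2)}$. It is the uniformity in $\nu$ in Theorem \ref{t:dynamo} that gives the rate $\sqrt\kappa$ for every $k$.

\subsection{What is not proved}
The constants $3$ and $c_k$ in Theorem \ref{t:main} do not match. The theorem concerns the worst case, and particular pressures may tolerate much more vorticity. The pressure \eqref{eq:pL} depends explicitly on time, as \cite[Theorem 1]{LS} allows. We do not know whether the autonomous pair interactions of \cite[Corollary 2]{LS} can produce the same instability. Finally, the trapping condition (F1) is incompatible with preservation of volume, so our method does not apply to incompressible flows.

\end{document}
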